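# The Critical Hölder Exponent for Proximal Error Bounds of Conic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, He, and Lin gave a proximal subdifferential criterion for error bounds of conic inequalities between Hilbert spaces and asked whether it extends to spaces such as $\ell^p$. We keep the domain Hilbert and vary the range. If the range has an equivalent asymptotically uniformly smooth norm of power type $p$, the criterion holds for locally $1/p$-Hölder maps, with the optimal modulus. For every $p\ge1$, counterexamples show that the exponent $1/p$ cannot be lowered. In particular, for the ranges $\ell^p$ and $L^p[0,1]$ with $1\le p<2$, the criterion holds for all cones and all $\alpha$-Hölder maps if and only if $\alpha\ge1/p$.

## 1. Introduction

Let $X$ be a Hilbert space, $Y$ a Banach space ordered by a closed convex cone $K$, and $b\in Y$. For a continuous map $\Phi:X\to Y$, we study the conic inequality

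$$\Phi(x)\le_K b. \tag{CIE}$$

Denote its solution set by $S$. One says that (CIE) has a *local error bound* at $a\in S$ if, for some $\tau,\delta>0$,

$$d(x,S)\le\tau\, d(b,\Phi(x)+K)\qquad\forall x\in B(a,\delta). \tag{1}$$

Such estimates go back to Hoffman [1]. Ioffe [2] derived them for scalar inequalities from a lower bound on subgradients at infeasible points. Zheng and Ng [3] did the same for (CIE) in Asplund spaces, using Fréchet normals. Zhu, He, and Lin [4] showed that when $Y$ is also Hilbert it suffices to test proximal normals, that is, to find $\eta,r>0$ with

$$\eta\le d(0,\partial_K^P\Phi(x))\qquad\forall x\in B(a,r)\setminus S. \tag{2}$$

They asked [4, Remark 8(3)] whether this remains true in other Banach spaces, for example in $\ell^p$.

Proximal analysis is known to extend to sufficiently smooth spaces [5, 6]. Wang [7] recently proved that every space with no equivalent 2-smooth norm carries a Lipschitz concave function with no proximal subgradient at all. So (2) can be vacuous on such a domain even for scalar Lipschitz data. Geometric characterizations through necessary conditions for error bounds are given in [8].

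This paper concerns the range space, where the answer depends on the regularity of $\Phi$. For $0<\alpha\le1$, say that $Y$ has **property $(P_\alpha)$** if (2) implies a local error bound at $a$ for every Hilbert space $X$, every $K$, $b$ and $a\in S$, and every locally $\alpha$-Hölder $\Phi:X\to Y$. We prove the following.

- A space with an equivalent asymptotically uniformly smooth norm of power type $p$ has $(P_{1/p})$, and one can take $\tau=1/\eta$ (Theorem 7).
- Property $(P_\alpha)$ fails for every $\alpha<1/p$ in two cases (Theorem 10). In the first, $p<2$ and $Y$ has an infinite-dimensional subspace that is asymptotically uniformly convex of power type $p$. In the second, $p\ge2$ and $Y$ has a $p$-uniformly convex subspace with no equivalent 2-smooth norm.

These bounds meet for $\ell^p$ and $L^p[0,1]$ with $1\le p<2$, and for suitable $\ell^p$-sums with $p\ge2$. Thus every number in $(0,1]$ is the exact critical exponent of some range space.

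Several ideas come from Banach space geometry. The control of weakly null errors by asymptotic smoothness follows [9]. To reach the endpoint $\alpha=1/p$ we use a form of Markov convexity, the obstruction to embedding trees in Hilbert space [10, 11]; see [12] for countably branching trees. The counterexample combines a weighted tree embedding in the spirit of [10] with Whitney-type gluing.

## 2. Preliminaries

All spaces are real, and $B(x,r)$ is an open ball. Let $K^+$ be the dual cone of $K$, and let $\operatorname{epi}_K\Phi=\{(u,v):v-\Phi(u)\in K\}$. As in [4], $x^*\in\partial_K^P\Phi(x)$ if there are $y^*\in K^+$ with $\|y^*\|=1$ and $\sigma>0$ such that

$$\langle x^*,u-x\rangle\le\langle y^*,v-\Phi(x)\rangle+\sigma\big(\|u-x\|^2+\|v-\Phi(x)\|^2\big) \tag{3}$$

for all $(u,v)\in\operatorname{epi}_K\Phi$. Requiring (3) only near $(x,\Phi(x))$ gives the same set. The usual proximal subdifferential of a real function is written $\partial_P$, and $d(0,\emptyset)=+\infty$. An equivalent renorming of $Y$ affects (1) and (2) only through their constants.

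Put

$$\varrho(y):=d(0,y+K)=\max\{\langle y^*,y\rangle:y^*\in K^+,\ \|y^*\|\le1\}.$$

This function is sublinear, nondecreasing for $\le_K$, and zero exactly on $-K$. The residual in (1) is $\varrho(\Phi(x)-b)$.

Let $\operatorname{cof}(Y)$ be the family of closed subspaces of finite codimension, and let $1\le p<\infty$.

- $Y$ is *$p$-AUS* (asymptotically uniformly smooth of power type $p$) if there is $C_0$ with the following property. For each unit vector $y$ and each $t>0$, some $W\in\operatorname{cof}(Y)$ satisfies $\|y+z\|\le1+C_0t^p$ whenever $z\in W$ and $\|z\|\le t$.
- An infinite-dimensional $Y$ is *$p$-AUC* (asymptotically uniformly convex of power type $p$) if there is $c_0>0$ with the following property. For each unit vector $y$ and each $t\in(0,1]$, some $W\in\operatorname{cof}(Y)$ satisfies $\|y+z\|\ge1+c_0t^p$ whenever $z\in W$ and $\|z\|\ge t$.

These imply, respectively, that there are constants $C,c>0$ such that every $y\in Y$ and $t>0$ admit $W\in\operatorname{cof}(Y)$ with

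$$\|y+z\|^p\le\|y\|^p+Ct^p\qquad(z\in W,\ \|z\|\le t), \tag{4}$$

$$\|y+z\|^p\ge\|y\|^p+c\|z\|^p\qquad(z\in W,\ \|z\|\ge t). \tag{5}$$

For (4), use the triangle inequality if $t\ge\|y\|$ and homogeneity otherwise. For (5), the triangle inequality covers $\|z\|\ge3\|y\|$. The remaining range is covered by intersecting the subspaces for finitely many scales $2^{-j}\|y\|$.

Every space is 1-AUS. Infinite $\ell^p$-sums of nonzero finite-dimensional spaces are both $p$-AUS and $p$-AUC. The space $L^p$ is $p$-AUS for $p\le2$, and the sequence space $c_0$ is $p$-AUS for every $p$; see [9].

Write $\Delta_hg(y):=\frac12(g(y+h)+g(y-h))-g(y)$. A norm is *2-smooth* if $\Delta_h\|\cdot\|^2(y)\le C\|h\|^2$ for all $y,h$. It is *$p$-uniformly convex* if $\Delta_h\|\cdot\|^p(y)\ge c\|h\|^p$ for all $y,h$; see [13]. A space is *2-smoothable* if it has an equivalent 2-smooth norm. By Pisier [14], this is equivalent to martingale type 2, so it is determined by separable subspaces. Also by [14], every superreflexive space has an equivalent $p$-uniformly convex norm for some $p\ge2$.

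**Lemma 1** (decrease principle [15, Chapter 3, Section 2]). *Let $f$ be a continuous real function on a Hilbert space. If all proximal subgradients of $f$ at points of $B(x,R)$ have norm at least $\eta$, then $\inf_{B(x,R)}f\le f(x)-\eta R$.*

**Lemma 2.** *Let $G:Y\to\mathbb R$ be nondecreasing for $\le_K$. Suppose that, for some unit $y^*\in K^+$ and some $\sigma>0$,*

$$G(v)\le G(\Phi(x))+\langle y^*,v-\Phi(x)\rangle+\sigma\|v-\Phi(x)\|^2\qquad\forall v\in Y.$$

*Then $\partial_P(G\circ\Phi)(x)\subset\partial_K^P\Phi(x)$.*

*Proof.* On $\operatorname{epi}_K\Phi$ one has $G(\Phi(u))\le G(v)$. Combining this with the proximal subgradient inequality gives (3) near $(x,\Phi(x))$. $\square$

**Lemma 3.** *Let $Y$ satisfy (4). Let $(z_\iota)$ be a bounded family in $Y$, and take limits along an ultrafilter $\mathcal V$. If $\lim\langle y^*,z_\iota\rangle\le0$ for all $y^*\in K^+$, then for all $y,y_0\in Y$,*

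$$\lim\varrho(y+z_\iota)^p\le\varrho(y)^p+2^pC\lim\|z_\iota-y_0\|^p.$$

*Proof.* Put $m=\lim\|z_\iota-y_0\|$ and fix $\varepsilon>0$. Choose $y'\in y+K$ with $\|y'\|\le\varrho(y)+\varepsilon$. Take $W$ from (4) for $y'$ and $t=2m+3\varepsilon$. Since $Y/W$ is finite dimensional, there is $A\in\mathcal V$ such that

$$\|z_\iota-y_0\|\le m+\varepsilon,\qquad d(z_\iota-z_{\iota'},W)<\varepsilon\qquad(\iota,\iota'\in A).$$

The convex hull of $\{z_\iota:\iota\in A\}$ has distance zero from $-K$. Otherwise, separation would give $y^*\in K^+$ with $\inf_A\langle y^*,z_\iota\rangle>0$. Choose $\bar z$ in this hull with $\varrho(\bar z)<\varepsilon$.

For $\iota\in A$, the vector $z_\iota-\bar z$ lies within $\varepsilon$ of an element of $W$ of norm at most $t$. Hence

$$\varrho(y+z_\iota)\le\varrho(\bar z)+\|y'+z_\iota-\bar z\|\le2\varepsilon+(\|y'\|^p+Ct^p)^{1/p}.$$

Pass to the limit along $\mathcal V$ and let $\varepsilon\to0$. $\square$

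**Lemma 4** (Wang [7, Theorem 1.6]). *If a Banach space $Z$ is not 2-smoothable, it carries a Lipschitz convex function $f$ with $\partial_P(-f)(y)=\emptyset$ for all $y\in Z$.*

Such a function satisfies

$$\limsup_{h\to0}\frac{\Delta_hf(y)}{\|h\|^2}=+\infty \tag{6}$$

at every $y$. Indeed, for $\xi\in\partial f(y)$ one has $f(y+h)-f(y)-\langle\xi,h\rangle\le2\Delta_hf(y)$. If (6) failed, $-\xi$ would belong to $\partial_P(-f)(y)$.

## 3. Main Results

For continuous maps, the result of [4] reads as follows.

**Theorem I** ([4, Theorem 6]). *If $X$ and $Y$ are Hilbert spaces and (2) holds at $a\in S$, then (1) holds with $\tau=2+2/\eta$ and $\delta=r/2$.*

Its proof applies a smooth variational principle in $X\times Y$, which is unavailable for the ranges considered here. We first treat finitely many functionals at a time. This requires no geometry of $Y$.

**Proposition 5.** *Let $\Phi$ be continuous, with $d(0,\partial_K^P\Phi(u))\ge\eta$ on $B(x,\kappa)$, and let $w\in Y$ satisfy $\|w\|<\eta\kappa$. For every finite $F\subset K^+$ and $\varepsilon>0$, there is $u\in B(x,\kappa)$ with*

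$$\langle y^*,\Phi(u)-\Phi(x)-w\rangle\le2\varepsilon\|y^*\|\qquad\forall y^*\in F.$$

*Proof.* Choose a Euclidean norm $|\cdot|\le\|\cdot\|$ on $\operatorname{span}F$. Put

$$Q=\{y^*\in K^+\cap\operatorname{span}F:\|y^*\|\le1\},\qquad G(y)=\max_{y^*\in Q}\big(\langle y^*,y\rangle-\varepsilon|y^*|^2\big).$$

Then $0\le G(y)\le\|y\|$, and $G$ is nondecreasing for $\le_K$. By strong concavity the maximizer is unique, equals $G'(y)$, and is a Lipschitz function of $y$.

If the maximizer $y^*$ has norm less than one, stationarity along its ray gives $G(y)=\varepsilon|y^*|^2\le\varepsilon$. Hence $\|G'(y)\|=1$ whenever $G(y)>\varepsilon$.

Let $f(u)=G(\Phi(u)-\Phi(x)-w)$. If $f>\varepsilon$ throughout $B(x,\kappa)$, Lemmas 2 and 1 yield $\inf f\le\|w\|-\eta\kappa<0$, which is impossible. So $f(u)\le\varepsilon$ for some $u\in B(x,\kappa)$, and this $u$ has the required property. $\square$

The next proposition passes from finitely many functionals to all of them.

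**Proposition 6.** *Let $Y$ have an equivalent $p$-AUS norm. Suppose that on $B(x,R)$ the map $\Phi$ is $1/p$-Hölder and $d(0,\partial_K^P\Phi(\cdot))\ge\eta$. If $0<\kappa<R$ and $\|w\|<\eta\kappa$, then*

$$\inf_{\|u-x\|\le\kappa}\varrho(\Phi(u)-\Phi(x)-w)=0.$$

*Proof.* Fix an integer $M\ge2$ and put $n=M^M$. Direct the set $\Gamma$ of pairs $\lambda=(F,\varepsilon)$ by increasing $F$ and decreasing $\varepsilon$. Let $\mathcal U$ be an ultrafilter on $\Gamma$ containing all tails.

Start from $x_0=x$. Apply Proposition 5 at $x_{k-1}$ with data $w/n$, $\kappa/n$ and $\lambda_k$ to obtain $x_k=x_k(\lambda_1,\dots,\lambda_k)$, for $1\le k\le n$. Then $\|x_k-x_{k-1}\|\le\kappa/n$.

For a bounded function on $\Gamma^n$ with values in $\mathbb R$ or $X$, put

$$E_kf=\lim_{\lambda_{k+1},\mathcal U}\cdots\lim_{\lambda_n,\mathcal U}f,\qquad E=E_0,$$

using weak limits in $X$. These operators are linear, positive on real functions, and satisfy $E_jE_k=E_{\min(j,k)}$. If $g$ depends only on $\lambda_1,\dots,\lambda_k$, then $E\langle f,g\rangle=E\langle E_kf,g\rangle$. Thus the $E_k$ are orthogonal projections for the semi-inner product $E\langle f,g\rangle$.

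*Step 1: choice of a scale.* For $0\le j\le M$, partition $\{1,\dots,n\}$ into consecutive blocks of length $M^j$, and call this partition $\mathcal D_j$. For a block $I=(s,t]$, set

$$v_I=\frac{n(x_t-x_s)}{t-s},\qquad u_I=E_sv_I.$$

Let $a_j\in[0,\kappa^2]$ be the average of $E\|u_I\|^2$ over $I\in\mathcal D_j$. If $I\in\mathcal D_{j+1}$ is the union of $I_1,\dots,I_M\in\mathcal D_j$, then

$$v_I-u_I=\frac1M\sum_i(v_{I_i}-u_{I_i})+\frac1M\sum_i(u_{I_i}-u_I).$$

The terms $v_{I_i}-u_{I_i}$ are mutually orthogonal, and each has squared seminorm at most $\kappa^2$. Moreover $u_I=\frac1M\sum_iE_su_{I_i}$, so

$$\frac1M\sum_iE\|u_{I_i}-u_I\|^2=\frac1M\sum_iE\|u_{I_i}\|^2-E\|u_I\|^2.$$

Therefore the average of $E\|v_I-u_I\|^2$ over $\mathcal D_{j+1}$ is at most $2\kappa^2/M+2(a_j-a_{j+1})$. By telescoping, some $j<M$ has $a_j-a_{j+1}\le\kappa^2/M$. For this $j$, the Cauchy–Schwarz inequality gives

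$$\sum_{(s,t]\in\mathcal D_{j+1}}E\|x_t-E_sx_t\|\le\frac{2\kappa}{\sqrt M}. \tag{7}$$

*Step 2: summing the errors.* Renorming does not affect the conclusion, so we now use the $p$-AUS norm on $Y$. Let $L$ be the Hölder constant of $\Phi$ for this norm. Put $z_k=\Phi(x_k)-\Phi(x)-kw/n$.

By construction, $E_{k-1}\langle y^*,z_k-z_{k-1}\rangle\le0$ for $y^*\in K^+$. Hence $E_s\langle y^*,z_t-z_s\rangle\le0$ for $s<t$.

Fix $(s,t]\in\mathcal D_{j+1}$ and $\lambda_1,\dots,\lambda_s$. The remaining iterated limit is a limit along a product ultrafilter. The point $E_sx_t$ lies in the closed ball of radius $\kappa$ about $x$. Apply Lemma 3 to the family $z_t-z_s$, with

$$y=z_s,\qquad y_0=\Phi(E_sx_t)-\Phi(x_s)-(t-s)w/n.$$

Since $\|z_t-z_s-y_0\|^p\le L^p\|x_t-E_sx_t\|$, we obtain

$$E_s\varrho(z_t)^p\le\varrho(z_s)^p+2^pCL^pE_s\|x_t-E_sx_t\|.$$

Apply $E$, sum over the blocks, and use (7). This gives

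$$E\varrho(z_n)^p\le2^{p+1}CL^p\kappa/\sqrt M.$$

Since $\|x_n-x\|\le\kappa$ and $M$ is arbitrary, the proposition follows. $\square$

**Theorem 7.** *Let $X$ be a Hilbert space, and let $Y$ have an equivalent $p$-AUS norm, where $1\le p<\infty$. Let $\Phi:X\to Y$ be locally $1/p$-Hölder. If (2) holds at $a\in S$, then, in the original norm of $Y$,*

$$d(x,S)\le\frac1\eta\,d(b,\Phi(x)+K)\qquad\forall x\in B(a,r/2).$$

*Proof.* Put $\varphi(x)=\varrho(\Phi(x)-b)$. Suppose the estimate fails at $x_0\in B(a,r/2)$. Choose $0<\theta<\theta'<\eta$ with $\varphi(x_0)<\theta\,d(x_0,S)$. Ekeland's principle gives a point $x$ with $\theta\|x-x_0\|\le\varphi(x_0)$ and

$$\varphi(u)+\theta\|u-x\|\ge\varphi(x)\qquad\forall u\in X. \tag{8}$$

Then $\|x-x_0\|<d(x_0,S)<r/2$, so $x$ lies in the open set $B(a,r)\setminus S$. Choose a ball $B(x,R)$ in this set on which $\Phi$ is $1/p$-Hölder.

Take $y'\in\Phi(x)-b+K$ with $\|y'\|<\eta\varphi(x)/\theta'$. Take $t\in(0,1)$ so small that $\kappa:=t\varphi(x)/\theta'<R$. Then $w=-ty'$ satisfies $\|w\|<\eta\kappa$ and

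$$\varrho(\Phi(x)-b+w)\le(1-t)\varphi(x)=\varphi(x)-\theta'\kappa.$$

By Proposition 6 and subadditivity of $\varrho$, some $u$ with $\|u-x\|\le\kappa$ has $\varphi(u)<\varphi(x)-\theta\kappa$. This contradicts (8). $\square$

The modulus $1/\eta$ is attained by the inequality $\eta x\le0$ on $\mathbb R$.

We turn to the lower bound. A *path* in a Banach space $Z$ is a finite sequence $\nu=(0,y_1,\dots,y_n)$ in the open unit ball. Its last entry is denoted by $y_\nu$, and the *root* is the path $(0)$. We write $\mu\preceq\nu$ if $\mu$ is an initial segment of $\nu$.

A *$p$-system* in $Z$ consists of:

- a nonempty countable set $\mathcal T$ of paths, closed under initial segments;
- a Lipschitz function $g$ on the open unit ball, with $g(0)=0$;
- a bounded family $(\xi_\mu)_{\mu\in\mathcal T}$ in $Z^*$.

They must satisfy two conditions.

**(T1)** Whenever $\mu\preceq\nu\in\mathcal T$,
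$$D(\nu,\mu):=g(y_\nu)-g(y_\mu)-\langle\xi_\mu,y_\nu-y_\mu\rangle\ge\|y_\nu-y_\mu\|^p.$$

**(T2)** For every $y\in Z$ with $\|y\|<1$ and every $N>0$, there are $\gamma>0$ and a neighborhood $V$ of $y$ with the following property. Each $\nu\in\mathcal T$ with $y_\nu\in V$ has two extensions $\nu^\pm=(\nu,y_\nu\pm h)\in\mathcal T$ such that $\Delta_hg(y_\nu)\ge N\|h\|^2+\gamma$.

For any pair of extensions $\nu^\pm$, averaging (T1) gives

$$\Delta_hg(y_\nu)\ge\|h\|^p. \tag{9}$$

**Proposition 8.** *A Banach space $Z$ contains a $p$-system in each of the following cases.*

(i) *$1\le p<2$ and $Z$ is $p$-AUC.*

(ii) *$Z$ is separable and $p$-uniformly convex, and some Lipschitz convex function $f$ on its open unit ball satisfies (6) at every point of that ball.*

*Proof.* (i) We construct paths $\nu$ recursively, together with subspaces $W_\nu\in\operatorname{cof}(Z)$. At the root, take $W_\nu=Z$.

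Given $\nu$ and an integer $m\ge1$ with $\|y_\nu\|+1/m<1$, choose a finite-codimensional $W\subset W_\nu$ satisfying (5) for $y_\nu$ and $t=1/m$. Choose $h\in W$ of norm $1/m$, and a norming functional $h^*$ for $h$. Add both paths $(\nu,y_\nu\pm h)$ to $\mathcal T$, and assign them the subspace $W\cap\ker h^*$.

If $\nu'$ extends either new path, then $y_{\nu'}-y_\nu\in\pm h+(W\cap\ker h^*)$. This vector lies in $W$ and has norm at least $1/m$. So (5) gives (T1) with $g=\|\cdot\|^p/c$ and $\xi_\mu=0$.

For (T2), choose $m$ with $2/m<1-\|y\|$ and $m^{-p}\ge2Nm^{-2}$, which is possible because $p<2$. By (9), we may take $V=B(y,1/m)$ and $\gamma=m^{-p}/2$.

(ii) Let $\mathcal T$ consist of all paths with entries in a countable dense additive subgroup of $Z$. Let $\xi$ be a subgradient of $\|\cdot\|^p$ at $y$. Uniform convexity at the midpoint $y+h/2$ gives

$$\|y+h\|^p-\|y\|^p-\langle\xi,h\rangle\ge2^{1-p}c\|h\|^p.$$

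Thus (T1) holds for $g=f-f(0)+2^{p-1}\|\cdot\|^p/c$, with $\xi_\mu$ the sum of subgradients of the two convex terms at $y_\mu$.

Given $y$ and $N$, (6) provides $h$ with $\|y\|+\|h\|<1$ and $\Delta_hg(y)>N\|h\|^2$. By continuity, $h$ can be taken in the subgroup, and the inequality persists near $y$ with a positive margin. This proves (T2). $\square$

Next we place a $p$-system in Hilbert space so that its endpoints can be recovered by a Hölder map. The key estimate is (10): the two branches of a fork cancel up to a multiple of $\Delta_hg$.

**Proposition 9.** *Fix a $p$-system in $Z$ and $0<\alpha<1/p$. There are a separable Hilbert space $H$, a map $J:\mathcal T\to H$ vanishing at the root, an $\alpha$-Hölder map $\Psi:H\to Z$, and a constant $C_1$ with the following properties.*

(a) *$\Psi(J\nu)=y_\nu$ for all $\nu\in\mathcal T$.*

(b) *Let $\Omega=\overline{J(\mathcal T)}$. Near each $x\notin\Omega$, the map $\Psi$ is Lipschitz with constant $C_1d(x,\Omega)^{\alpha-1}$.*

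(c) *If $\nu^\pm=(\nu,y_\nu\pm h)\in\mathcal T$, then*

$$\|J\nu^\pm-J\nu\|\le C_1\|h\|,\qquad\Big\|\frac{J\nu^++J\nu^-}2-J\nu\Big\|\le C_1\Delta_hg(y_\nu). \tag{10}$$

*Proof.* For $k\ge0$, put

$$s_k=2^{-k},\qquad\delta_k=s_k^{1/\alpha},\qquad\varepsilon_k=\delta_k/s_k^p.$$

Since $\alpha<1/p$, the number $\bar\varepsilon=(\sum_k\varepsilon_k^2)^{1/2}$ is finite.

Define *$k$-markers* recursively. The root is a $k$-marker. For any other path $\nu$, let $\pi_k\nu$ be its longest proper initial segment that is a $k$-marker. Declare $\nu$ a $k$-marker if $\|y_\nu-y_{\pi_k\nu}\|\ge s_k$. Put $\beta_k(\nu)=1$ if $\nu$ is not the root and its last step has length at least $s_k$. Otherwise put $\beta_k(\nu)=0$.

*Step 1: the embedding.* Let $H=\ell^2(\mathbb N_0\times\mathcal T)$, with unit vectors $e_{k,\mu}$. The $(k,\mu)$ coordinate of $J\nu$ is zero unless $\mu\preceq\nu$ is a $k$-marker. In that case, set

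$$(J\nu)_{k,\mu}=\varepsilon_kD(\mu',\mu)+\delta_k\beta_k(\mu),$$

where $\mu'$ is the next $k$-marker after $\mu$ on $\nu$, or $\mu'=\nu$ if there is none. Only finitely many $\mu$ occur and $\delta_k\le\varepsilon_k$, so $J\nu\in H$.

Let $\mu_k$ be the last $k$-marker on $\nu$, possibly $\nu$ itself. Then

$$J\nu^\pm-J\nu=\sum_k\varepsilon_k\big(D(\nu^\pm,\mu_k)-D(\nu,\mu_k)\big)e_{k,\mu_k}+q^\pm.$$

Here $q^\pm$ is the sum of $\delta_ke_{k,\nu^\pm}$ over those $k$ for which $\nu^\pm$ is a $k$-marker and $s_k\le\|h\|$. Hence $\|q^\pm\|\le\bar\varepsilon\|h\|^p$.

Each difference $D(\nu^\pm,\mu_k)-D(\nu,\mu_k)$ is bounded in absolute value by a fixed multiple of $\|h\|$. Its average over the two signs is exactly $\Delta_hg(y_\nu)$. Together with (9) and $\|h\|<2$, this proves (c).

*Step 2: recovery at one scale.* Let $\vartheta(t)=\min\{1,\max\{0,3t-1\}\}$. Define

$$\Psi_k(x)=\sum_\mu\vartheta(x_{k,\mu}/\delta_k)\,(y_\mu-y_{\pi_k\mu}),$$

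where the sum runs over the $k$-markers other than the root. It is finite for each $x\in H$. Also $\Psi_0=0$, since the root is the only 0-marker.

We claim that on $B(J\nu,\delta_k/3)$,

$$\|\Psi_k(x)-y_\nu\|\le3s_k,\qquad\operatorname{Lip}(\Psi_k)\le6s_k/\delta_k. \tag{11}$$

On this ball, markers not on $\nu$ have coefficient 0. By (T1), every $k$-marker on $\nu$ except the last has $(J\nu)_{k,\mu}\ge\delta_k$, and hence coefficient 1.

Let $\mu$ be the last $k$-marker on $\nu$, so that $\|y_\nu-y_\mu\|<s_k$. If $\mu$ is the root or $\beta_k(\mu)=1$, then $\Psi_k\equiv y_\mu$ on the ball. Otherwise the last step of $\mu$ is shorter than $s_k$, so $\|y_\mu-y_{\pi_k\mu}\|<2s_k$. In that case

$$\Psi_k(x)=y_{\pi_k\mu}+\vartheta(x_{k,\mu}/\delta_k)(y_\mu-y_{\pi_k\mu}).$$

Both cases give (11).

*Step 3: gluing the scales.* For $k\ge1$, put

$$\chi_k=\min\{1,\max\{0,2-8d(\cdot,\Omega)/\delta_k\}\},\qquad U_k=\chi_k(\Psi_k-\Psi_{k-1}).$$

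The map $U_k$ vanishes where $d(\cdot,\Omega)\ge\delta_k/4$. Where $d(\cdot,\Omega)<\delta_k/3$, (11) applies to both $k$ and $k-1$ with the same $\nu$. Since $s_k=\delta_k^\alpha$, it follows that on all of $H$,

$$\|U_k\|\le9\delta_k^\alpha,\qquad\operatorname{Lip}(U_k)\le84\,\delta_k^{\alpha-1}.$$

Define $\Psi=\sum_{k\ge1}U_k$. Split the series at $\delta_k=\|x-x'\|$ and sum the two geometric series. This shows that $\|\Psi(x)-\Psi(x')\|$ is at most a constant times $\|x-x'\|^\alpha$.

At $J\nu$ the series telescopes, so (11) gives (a). Near $x\notin\Omega$, only terms with $\delta_k>2d(x,\Omega)$ contribute. Summing their Lipschitz constants gives (b). $\square$

**Theorem 10.** *Let $X$ be an infinite-dimensional Hilbert space. Suppose that $Y$ has a closed subspace $Y_0$ which, after an equivalent renorming, satisfies one of the following conditions.*

(i) *$1\le p<2$, and $Y_0$ is infinite dimensional and $p$-AUC.*

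(ii) *$2\le p<\infty$, and $Y_0$ is $p$-uniformly convex but not 2-smoothable.*

*Then for every $0<\alpha<1/p$ there are a closed convex cone $K\subset Y$ with nonempty interior, an $\alpha$-Hölder map $\Phi:X\to Y$ with $\Phi(0)=0$, and $\eta,r>0$ such that*

$$d(0,\partial_K^P\Phi(x))\ge\eta\qquad\forall x\in B(0,r),$$

*but the inequality $\Phi(x)\le_K0$ has no local error bound at $0$.*

*Proof.* Extend the new norm of $Y_0$ to an equivalent norm on $Y$. Write $Y=Y_1\oplus\mathbb Re$, where $Y_1$ is a closed hyperplane and $\|e\|=1$. The subspace $Y_0\cap Y_1$ still satisfies (i) or (ii). By Proposition 8, some closed subspace $Z\subset Y_1$ contains a $p$-system. In case (ii), we first pass to a separable subspace that is not 2-smoothable and apply Lemma 4.

Extend $g$ to an $L$-Lipschitz function on $Z$, and take $H,J,\Psi,\Omega,C_1$ from Proposition 9. Put

$$K=\{z+se:z\in Y_1,\ s\ge\|z\|\}.$$

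There is $m>0$ with $B(e,m)\subset K$. Hence $\langle y^*,e\rangle\ge m$ for every unit $y^*\in K^+$. Define

$$A=\frac{2(2C_1+1)}{m\alpha},\qquad\Theta(x)=\Psi(x)+\Big(A\,d(x,\Omega)^\alpha-\frac{g(\Psi(x))}L\Big)e.$$

It suffices to treat $X=\mathbb R\oplus H$, since any further orthogonal coordinates can be ignored. Set

$$\Phi(t,x)=\Theta(x)+\min\{t^2,1\}\,e.$$

This map is $\alpha$-Hölder and vanishes at the origin.

*Failure of the error bound.* The relation $\Phi(t,x)\in-K$ means

$$\min\{t^2,1\}+A\,d(x,\Omega)^\alpha+\|\Psi(x)\|-g(\Psi(x))/L\le0.$$

Since $g(z)\le L\|z\|$, it forces $t=0$. Thus $d((t,0),S)\ge|t|$, whereas $d(0,\Phi(t,0)+K)\le t^2$. So (1) fails at the origin.

*The subdifferential bound.* Choose $r\le1$ so that $\|\Psi\|<1$ on $B(0,r)$. Let $\|x\|<r$, and let $(t^*,x^*)\in\partial_K^P\Phi(t,x)$ with associated $y^*$ and $\sigma$. Keeping $t$ fixed in (3) gives, for all $x'\in H$,

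$$\langle x^*,x'-x\rangle\le\langle y^*,\Theta(x')-\Theta(x)\rangle+\sigma\big(\|x'-x\|^2+\|\Theta(x')-\Theta(x)\|^2\big). \tag{12}$$

Suppose first that $d:=d(x,\Omega)>0$. Then $d<1$, because $0\in\Omega$. For small $s>0$, move distance $s$ from $x$ toward a point of $\Omega$ lying within $d+s/2$ of $x$. The resulting point $x'$ satisfies $d(x',\Omega)\le d-s/2$. By concavity,

$$d(x',\Omega)^\alpha\le d^\alpha-\tfrac\alpha2d^{\alpha-1}s.$$

By Proposition 9(b), the other terms of $\Theta$ change by at most $2C_1d^{\alpha-1}s$, and $\Theta$ is Lipschitz near $x$. So (12) yields

$$-\|x^*\|s\le(2C_1-Am\alpha/2)\,d^{\alpha-1}s+O(s^2).$$

Hence $\|x^*\|\ge d^{\alpha-1}\ge1$.

Suppose next that $x\in\Omega$. Choose $\nu_i\in\mathcal T$ with $J\nu_i\to x$. Then $y_{\nu_i}\to\Psi(x)$. Fix $N>0$. For large $i$, (T2) provides extensions $\nu_i^\pm$ with steps $\pm h_i$ such that

$$\Delta_i:=\Delta_{h_i}g(y_{\nu_i})\ge N\|h_i\|^2+\gamma,$$

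where $\gamma>0$ does not depend on $i$. Since $\Theta(J\nu)=y_\nu-g(y_\nu)e/L$, we have

$$\frac{\Theta(J\nu_i^+)+\Theta(J\nu_i^-)}2-\Theta(J\nu_i)=-\frac{\Delta_i}Le,\qquad\|\Theta(J\nu_i^\pm)-\Theta(J\nu_i)\|\le2\|h_i\|.$$

Put $x'=J\nu_i^\pm$ in (12) and average the two inequalities. By (10) and the continuity of $\Theta$,

$$-C_1\|x^*\|\Delta_i\le-\frac mL\Delta_i+2\sigma(C_1^2+4)\|h_i\|^2+o(1)\qquad(i\to\infty).$$

Divide by $\Delta_i\ge\gamma$, let $i\to\infty$, and then let $N\to\infty$. This gives $\|x^*\|\ge m/(C_1L)$.

The theorem follows with $\eta=\min\{1,m/(C_1L)\}$. $\square$

**Corollary 11.** *Let $0<\alpha\le1$.*

(a) *Let $1\le p<2$. If $Y$ has an equivalent $p$-AUS norm and an infinite-dimensional $p$-AUC subspace, then $Y$ has $(P_\alpha)$ if and only if $\alpha\ge1/p$. This applies to $\ell^p$ and $L^p[0,1]$.*

(b) *The spaces $C[0,1]$ and $\ell^\infty$ have $(P_\alpha)$ if and only if $\alpha=1$. The space $c_0$ has $(P_\alpha)$ for every $\alpha$.*

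(c) *A superreflexive space has $(P_\alpha)$ for every $\alpha$ if and only if it is 2-smoothable. In particular, $\ell^p$ and $L^p[0,1]$ have every $(P_\alpha)$ when $2\le p<\infty$.*

*Proof.* Parts (a) and (b) follow from Theorems 7 and 10, since $L^p[0,1]$ contains $\ell^p$, and $C[0,1]$ and $\ell^\infty$ contain $\ell^1$. Necessity in (c) follows from Pisier's renorming theorem and Theorem 10(ii).

Sufficiency in (c) is the standard smooth-space argument. Give $Y$ a 2-smooth norm. Taking infima over $y+K$ gives $\Delta_h\varrho^2(y)\le C\|h\|^2$. If $\varrho(y)>0$ and the unit functional $y^*\in K^+$ attains $\varrho(y)$, convexity then yields

$$\varrho(y+h)\le\varrho(y)+\langle y^*,h\rangle+C\|h\|^2/\varrho(y).$$

Thus Lemma 2 applies to $\varrho(\Phi(\cdot)-b)$ outside $S$. For $x\in B(a,r/2)\setminus S$, Lemma 1 on $B(x,d(x,S))$ gives (1). $\square$

The following example shows that Theorem 7 is also sharp for every $p\ge2$. It does not use Lemma 4.

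**Example 12.** Let $1<s<2\le p<\infty$, and let $Y=(\bigoplus_{n\ge1}\ell_n^s)_{\ell^p}$. This space is $p$-AUS. It is $p$-uniformly convex, because the defining inequality holds in $\ell^s$ [13] and can be summed over the blocks.

Write $y=(y^{(n)})$. Let $Z=Y_1$ be the hyperplane $y^{(1)}=0$, and put

$$f(y)=\sum_{j\ge1}j^{-2}\|y^{(2^j)}\|_s^s.$$

This function is convex and Lipschitz on the unit ball. If $\|y\|<1$ and $n=2^j$, some coordinate of $y^{(n)}$ has modulus at most $n^{-1/s}$. A step $h$ of length $t=2n^{-1/s}$ in that coordinate gives

$$\Delta_hf(y)\ge j^{-2}(t^s-1/n)\ge j^{-2}t^s/2.$$

Since $j^{-2}t^{s-2}\to\infty$, (6) holds. Proposition 8(ii) and the proof of Theorem 10 apply. Hence $Y$ has $(P_\alpha)$ if and only if $\alpha\ge1/p$.

**Remark 13.** (1) The domain in Theorem 10 must be infinite dimensional. If $\dim X<\infty$, compactness turns Proposition 5 directly into the conclusion of Proposition 6. The estimate of Theorem 7 then holds for every continuous $\Phi$ and every Banach space $Y$.

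(2) For $1<p<2$, the space $\ell^p$ is Asplund, so the Fréchet criterion of [3] is valid there. The maps of Theorem 10 therefore have arbitrarily small conic Fréchet subgradients at infeasible points near the origin. Their conic proximal subgradients stay bounded away from zero.

(3) We do not determine the critical exponent of an arbitrary Banach space. Also, the counterexamples use a Lorentz-type cone, so they make no assertion about the positive cone of $\ell^p$.
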